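# Asymptotically optimal matrix–vector algorithms for computing the optical absorption spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with leading constants, the worst-case cost of computing the optical absorption spectrum of a definite Bethe–Salpeter Hamiltonian to high accuracy. We consider all adaptive randomized algorithms that use matrix–vector products in exact arithmetic, with known spectral bounds and unrestricted dimension.

For Lorentzian broadening on any frequency window of positive length, the structure preserving Lanczos algorithm uses asymptotically the fewest products. This remains true when the Tamm–Dancoff block is supplied in diagonal form and the coupling block obeys an arbitrarily small fixed norm bound. It also holds for Gaussian broadening in a high resolution regime.

The number of passes over the matrix, each acting on a block of vectors, obeys a different law. We determine it for Lorentzian broadening and attain it by a three-term recurrence. In the limit of small broadening this law has three regimes, separated by the harmonic and geometric means of the spectral bounds.

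## 1 Introduction

The absorption of light by a molecule or a solid is governed by its excitons, which are described by the *Bethe–Salpeter equation* (BSE). Discretization leads to the Hamiltonian

$$H=C\Omega,\qquad C=\begin{bmatrix}I_n&0\\0&-I_n\end{bmatrix},\qquad \Omega=\begin{bmatrix}A&B\\ \overline B&\overline A\end{bmatrix},\qquad A=A^{\mathsf H},\quad B=B^{\mathsf T}.$$

We assume throughout that $H$ is *definite*, with known bounds

$$aI\preceq\Omega\preceq bI,\qquad 0<a<b. \tag{1}$$

The *Tamm–Dancoff approximation* (TDA) drops $B$ and leaves a Hermitian problem. For the full problem, Shao, da Jornada, Lin, Yang, Deslippe, and Louie [1] gave a structure preserving Lanczos algorithm, related to that of [2], and observed that it outperforms other variants. Their work raises a basic question: what is the least amount of work with which any algorithm can compute the spectrum?

Polynomial approximation in $H$ does not settle this question. Multiplication by $C$ is free, so an algorithm can form arbitrary noncommutative polynomials in $C$ and $\Omega$. It can also precondition with the TDA, or solve at a few frequencies and interpolate, as in [3, 4].

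We answer the question for two measures of cost. Let $\sigma$ be the Lorentzian broadening factor, $e^{-\ell}$ the tolerance, and $\mathcal I$ a frequency window of positive length. For every fixed $\sigma$ we find both costs up to a factor $1+o(1)$ as $\ell\to\infty$. If $\mathcal I\subset(a,b)$ and we then let $\sigma\to0$, each cost takes the form $\frac{\ell}{2\sigma}\max_{\mathcal I}v$.

- For the number of *matrix–vector products*,
$$v_{\rm prod}(\omega)=\frac{\sqrt{(\omega^2-a^2)(b^2-\omega^2)}}{\omega}. \tag{2}$$
The algorithm of [1] attains this. The constant cannot be improved even if $A$ is diagonal and known and $\|B\|$ obeys any fixed positive bound.

- For the number of *passes*, that is, products with blocks of up to $\ell^2$ vectors,
$$v_{\rm pass}(\omega)=\begin{cases}\sqrt{(\omega-a)(b-\omega)},&\omega\le \frac{2ab}{a+b},\\[1mm] \dfrac{\omega(b-a)}{2\sqrt{ab}},&\frac{2ab}{a+b}\le\omega\le\sqrt{ab},\\[2mm] \dfrac{\omega\sqrt{(\omega^2-a^2)(b^2-\omega^2)}}{\omega^2+ab},&\omega\ge\sqrt{ab}.\end{cases} \tag{3}$$
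A new three-term recurrence attains this. The first line equals the classical Chebyshev bound for the TDA.

Lower bounds for Krylov methods go back to Nemirovski and Yudin [5]. For randomized algorithms, Chewi et al. [6] introduced a reduction to block Krylov methods. Dereziński, Epperly, and Meyer [7] used it to determine the complexity of linear systems within a factor of four; see also [8, 9]. Our bound on passes adapts that reduction, with a new extremal family of matrices.

The gap between (2) and (3) shows that an argument based on polynomial degree alone cannot give the bound on products. We instead follow a volume associated with many frequencies. Gaussian conditioning and determinants were used for eigenspace lower bounds by Simchowitz, El Alaoui, and Recht [10]. We know of no earlier result that gives either sharp constant for the BSE.

Section 2 fixes the model and recalls the Lanczos algorithm. Section 3 treats passes and Section 4 treats products. Section 5 compares the constants in an example.

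## 2 Preliminaries

### 2.1 Optical absorption spectra

The following facts can be found in [1, Section 2] or follow from the similarity of $H$ to $\Omega^{1/2}C\Omega^{1/2}$. The eigenvalues $\pm\lambda_j$ of $H$ lie in $E=[-b,-a]\cup[a,b]$, and $\|(H-z)^{-1}\|\le\sqrt{b/a}\,/|\operatorname{Im}z|$.

For an optical transition vector $d$, put $d_l=[d;\overline d]$, $d_r=Cd_l$, and

$$x(z)=(H-z)^{-1}d_l=(\Omega-zC)^{-1}d_r,\qquad \chi(z)=d_r^{\mathsf H}x(z)=\sum_j\frac{2\lambda_j\tau_j^2}{\lambda_j^2-z^2}.$$

The oscillator strengths $\tau_j^2\ge0$ satisfy $\sum_j\lambda_j\tau_j^2\le b\|d\|^2$. The broadened spectrum is

$$\epsilon_\sigma(\omega)=\sum_j\tau_j^2\bigl[f_\sigma(\omega-\lambda_j)-f_\sigma(\omega+\lambda_j)\bigr].$$

Here $f_\sigma$ is the Lorentzian $L_\sigma(t)=\sigma/(\pi(t^2+\sigma^2))$, unless we specify the Gaussian $G_\sigma(t)=e^{-t^2/2\sigma^2}/(\sqrt{2\pi}\sigma)$. In the Lorentzian case, $\epsilon_\sigma(\omega)=\pi^{-1}\operatorname{Im}\chi(\omega+i\sigma)$.

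We write $y_\pm$ for the upper and lower halves of $y\in\mathbb C^{2n}$. The block structure gives

$$x_-(z)=-\overline{x_+(-\overline z)}. \tag{4}$$

### 2.2 Measures of cost

Let $A,B,d$ be defined over $\mathbb F=\mathbb R$ or $\mathbb C$. All results hold for both fields. An algorithm knows $a,b,\sigma,n,d$ and a compact interval $\mathcal I\subset(0,\infty)$.

A *product* returns both $Au$ and $B\overline u$ for a chosen $u\in\mathbb F^n$. A *pass* performs products with several vectors chosen at once. All other computation is free and may be randomized. An algorithm respects its budget and returns an output whatever answers it receives.

An algorithm has *accuracy* $\ell$ if, for every $n$ and every input satisfying (1), its output $\tilde\epsilon$ satisfies

$$\sup_{\omega\in\mathcal I}|\tilde\epsilon(\omega)-\epsilon_\sigma(\omega)|\le e^{-\ell}\|d\|^2/b$$

with probability at least $2/3$. Let $\operatorname{Prod}(\ell)$ be the least number of products needed for accuracy $\ell$. Let $\operatorname{Pass}(\ell)$ be the least number of passes needed, with at most $\ell^2$ vectors in each.

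### 2.3 The structure preserving Lanczos algorithm

Let $g(z,z')$ be the Green function of the complement of $E$ in the Riemann sphere. Then

$$g(z):=g(z,\infty)=\tfrac12\log\bigl|t+\sqrt{t^2-1}\bigr|\ge0,\qquad t=\frac{2z^2-a^2-b^2}{b^2-a^2}.$$

Differentiation gives $\sigma/g(\omega+i\sigma)\to v_{\rm prod}(\omega)$ as $\sigma\to0$, locally uniformly on $(a,b)$.

With an even number $k$ of products, [1, Algorithm 4 and (29)] computes the $k/2$-point Gauss rule for the measure with masses $\lambda_j\tau_j^2$ at $\lambda_j^2$. It applies this rule to

$$F_\omega(t)=t^{-1/2}\bigl[f_\sigma(\omega-\sqrt t)-f_\sigma(\omega+\sqrt t)\bigr].$$

Hence

$$|\tilde\epsilon(\omega)-\epsilon_\sigma(\omega)|\le2b\|d\|^2\min_{\deg q<k}\ \max_{[a^2,b^2]}|F_\omega-q|. \tag{5}$$

For the Lorentzian, $F_\omega(t)=\frac2\pi\operatorname{Im}(t-z^2)^{-1}$ with $z=\omega+i\sigma$. Interpolation at the $k$ Chebyshev points gives

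$$|\tilde\epsilon(\omega)-\epsilon_\sigma(\omega)|\le\frac{4b\|d\|^2}{\pi\sigma^2\sinh(2k\,g(z))}. \tag{6}$$

## 3 The optimal number of passes

### 3.1 A three-term recurrence

For nonreal $z$, let $\nu_0=1$ and $\nu_\pm=(a\mp z)/(b\mp z)$. The arguments of $\nu_+$ and $\nu_-$ have opposite signs. Their absolute values are the angles under which the two components of $E$ are seen from $z$, and these add up to less than $\pi$. Thus there are numbers $p$ with $\operatorname{Re}(\nu_ip)>0$ for all $i\in\{0,+,-\}$. Minimizing over such $p$, define

$$c_i=\frac{\nu_ip-1}{\nu_ip+1},\qquad \rho(z)=\min_p\max_i|c_i|,\qquad h(z)=-\log\rho(z). \tag{7}$$

The maximum tends to $1$ at the boundary of the admissible sector, including $0$ and $\infty$. So the minimum is attained and is continuous in $z$. Also $0<\rho<1$ and $\rho(\overline z)=\rho(z)$.

For a minimizing $p$, set

$$\Gamma=\operatorname{diag}(c_+I_n,c_-I_n),\qquad S=\frac{2\Omega-(a+b)I}{b-a},\qquad K=(1+c_0)(I-\Gamma)(bI-zC)^{-1}.$$

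---
**Algorithm 1** Absorption at one frequency.

**Input:** $\Omega$, $d$, $a$, $b$, $z=\omega+i\sigma$, and the number of passes $k$.

1. Set $x_{-1}=x_0=0$, and for $0\le j<k$ compute
$$x_{j+1}=(\Gamma-c_0I)Sx_j+c_0\Gamma x_{j-1}+Kd_r.$$
2. At the same time, run this recurrence for $\overline z$ to obtain $x_k'$.
3. Compute $\chi_k=d_r^{\mathsf H}x_k+x_k'^{\mathsf H}\bigl(d_r-(\Omega-zC)x_k\bigr)$.

**Output:** $\pi^{-1}\operatorname{Im}\chi_k$.

---

Each pass consists of four products. Over $\mathbb R$ this count uses $x_j'=\overline{x_j}$.

When $\Gamma=-c_0I$, the recurrence is the second-order Richardson iteration [11]. Here the two halves of the vector have different complex parameters, so the iterates in general leave the Krylov space of $H$. Möbius transformations were used for a related noncommuting problem by Eyre and Milton [12].

**Theorem 1.** *Under (1), Algorithm 1 satisfies $|\chi(z)-\chi_k|=O(k^{10}\rho(z)^{2k})\|d\|^2$. The constant depends only on $a,b,z$, and is locally uniform in nonreal $z$.*

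*Proof.* Let $X=(I+S)/2$, so that $0\preceq X\preceq I$. Define

$$\begin{aligned}Q(t)&=I+t(c_0I-\Gamma)S-t^2c_0\Gamma\\&=(1+tc_0)(I-t\Gamma)X+(1-tc_0)(I+t\Gamma)(I-X).\end{aligned}$$

Since $\Omega-zC=(bI-zC)X+(aI-zC)(I-X)$, we have

$$Q(1)=K(\Omega-zC). \tag{8}$$

For $|t|\rho<1$, put $m=(1-|t|\rho)/2$ and write

$$Q(t)=(1-tc_0)(I-t\Gamma)\bigl[p_tX+D_t(I-X)\bigr].$$

The scalar $p_t$ and the entries of the diagonal matrix $D_t$ have the form $(1+tc_i)/(1-tc_i)$. They have real part at least $m$ and modulus at most $1/m$.

Let $y=[p_tX+D_t(I-X)]u$. Since $X(I-X)\succeq0$,

$$\operatorname{Re}\langle y,(I-X)u\rangle\ge m\|(I-X)u\|^2.$$

Thus $\|(I-X)u\|\le\|y\|/m$, and then $\|Xu\|\le2\|y\|/m^3$. It follows that $\|Q(t)^{-1}\|\le m^{-5}$.

Write $Q(t)^{-1}=\sum_jQ_jt^j$. Cauchy's estimate on $|t|\rho=j/(j+1)$ gives $\|Q_j\|\le32e(j+1)^5\rho^j$. The recurrence gives $x_k=\sum_{j<k}Q_jKd_r$, and by (8) the full series is $x(z)$. The same holds at $\overline z$. The theorem now follows from

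$$\chi(z)-\chi_k=(x(\overline z)-x_k')^{\mathsf H}(\Omega-zC)(x(z)-x_k).\qquad\square$$

### 3.2 Optimality of the recurrence

**Theorem 2.** *Fix $a,b$, a Lorentzian broadening factor $\sigma>0$, and a compact interval $\mathcal I\subset(0,\infty)$, possibly a single point. Then*

$$\lim_{\ell\to\infty}\frac{\operatorname{Pass}(\ell)}{\ell}=\frac1{2\min_{\omega\in\mathcal I}h(\omega+i\sigma)}.$$

*Proof.* The function $\epsilon_\sigma/\|d\|^2$ is analytic and bounded in a fixed neighborhood of $\mathcal I$, uniformly over the inputs. It can therefore be recovered from $O(\ell)$ Chebyshev nodes, with Lebesgue constant $O(\log\ell)$. Running Algorithm 1 at all nodes simultaneously proves the upper bound.

For the lower bound, fix $z=\omega+i\sigma$ with $\omega\in\mathcal I$, and put $\rho=\rho(z)$.

*Step 1: the optimality condition.* The derivative of $\log c_i$ with respect to $\log p$ is $(c_i^{-1}-c_i)/2$. At a minimizer of (7), zero lies in the convex hull of these derivatives over the indices with $|c_i|=\rho$. Otherwise some direction would decrease all these moduli.

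Let $\theta_i$ be the corresponding convex weights, with $\theta_i=0$ for the other indices, and let $m=\sum_i\theta_ic_i$. The condition reads $\overline m/\rho^2=m$, so $m=0$. Hence the vectors

$$\hat\xi=(\sqrt{\theta_i})_{i=0,+,-},\qquad \hat\eta=(c_i\sqrt{\theta_i}/\rho)_{i=0,+,-}$$

are orthonormal.

*Step 2: an extremal family.* Let $\xi,\eta\in\mathbb C^2$ consist of the last two coordinates of $\hat\xi,\hat\eta$. Define

$$S(\mu)=\mu^{-1}\xi\eta^{\mathsf H}+\mu\,\eta\xi^{\mathsf H},\qquad \Omega_1(\mu)=\tfrac{a+b}2I+\tfrac{b-a}2S(\mu),\qquad C_1=\operatorname{diag}(1,-1).$$

For $|\mu|=1$, the matrix $S(\mu)$ is a principal submatrix of a Hermitian matrix of norm one. Thus $aI\preceq\Omega_1(\mu)\preceq bI$.

Take $\Gamma=\operatorname{diag}(c_+,c_-)$ and $u=(\Gamma-c_0I)\xi$. Since $[0;u]=\rho\hat\eta-c_0\hat\xi$, we have $\eta^{\mathsf H}u=\rho$ and $\xi^{\mathsf H}u=-c_0$. Therefore $u\ne0$ and $S(\rho)u=(I-c_0\Gamma)\xi$, which gives $Q(1)u=0$ for $S=S(\rho)$. Identity (8) is purely algebraic, so $z$ is an eigenvalue of $C_1\Omega_1(\rho)$.

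Let

$$\varphi(\lambda)=\frac1{2\pi i}\Bigl(\frac1{\lambda-z}+\frac1{\lambda+z}-\frac1{\lambda-\overline z}-\frac1{\lambda+\overline z}\Bigr).$$

The rational matrix function $\varphi(C_1\Omega_1(\mu))$ has no pole on the unit circle, and its spectral radius is unbounded as $\mu\to\rho$. By polarization there is a unit vector $e\in\mathbb C^2$ for which

$$F(\mu)=e^{\mathsf H}\varphi(C_1\Omega_1(\mu))C_1e$$

has a pole at $\rho$.

For $|\mu|=1$, let $R$ be the real $2\times2$ matrix of multiplication by $(\Omega_1)_{12}$. Set

$$A(\mu)=\begin{bmatrix}(\Omega_1)_{11}I_2&0\\0&(\Omega_1)_{22}I_2\end{bmatrix},\qquad B(\mu)=\begin{bmatrix}0&R\\R^{\mathsf T}&0\end{bmatrix},$$

and $d_0=(\operatorname{Re}e_1,\operatorname{Im}e_1,-\operatorname{Re}e_2,-\operatorname{Im}e_2)^{\mathsf T}$. The resulting triple $(\Omega,C,d_r)$ is the direct sum of the real forms of $(\Omega_1,C_1,e)$ and $(\Omega_1,-C_1,-e)$. It satisfies (1) and has $\epsilon_\sigma(\omega)=F(\mu)$. The entries of $A(\mu)$ and $B(\mu)$ are trigonometric polynomials of degree at most one.

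Multiply $F$ by a polynomial that leaves only a simple pole at $\rho$ in the finite plane. Comparing Fourier coefficients shows that, for every large $k$, there is an $m$ with $2k<m\le2k+O(1)$ and $|\hat F(-m)|\ge\mathrm{const}\cdot\rho^{2k}$.

Let $\mu_1,\dots,\mu_N$ be the $N$th roots of unity, where $N$ is a sufficiently large fixed multiple of $k$. The Fourier coefficients of $F$ decay geometrically, so aliasing is negligible. For a suitable phase $\phi$, the numbers $\kappa_j=\operatorname{Re}(e^{i\phi}\mu_j^m)$ therefore satisfy

$$\Bigl|\sum_j\kappa_jF(\mu_j)\Bigr|\ge\mathrm{const}\cdot\rho^{2k},\qquad \sum_j\kappa_jq(\mu_j)=0 \tag{9}$$

for every trigonometric polynomial $q$ of degree at most $2k$.

*Step 3: what $k$ passes reveal.* Consider an algorithm with $k$ passes and $s$ products in total. Let $M=8s+2$, and let $r_1,\dots,r_N\in\mathbb R^M$ be independent standard Gaussian vectors. Put

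$$\mathbf A=\bigoplus_jA(\mu_j)\otimes I_M,\qquad \mathbf B=\bigoplus_jB(\mu_j)\otimes I_M,\qquad \mathbf d=\bigoplus_jd_0\otimes r_j.$$

The input is $(U\mathbf AU^{\mathsf H},U\mathbf BU^{\mathsf T},U\mathbf d)$, where $U$ is Haar orthogonal or unitary according to $\mathbb F$. Its absorption at $\omega$ is $\sum_j\|r_j\|^2F(\mu_j)$.

As in [6], we reveal $U$ gradually. Let $\mathcal K$ be the span of $d$ and all queries and answers so far. Given $U^{\mathsf H}$ on $\mathcal K$, its restriction to $\mathcal K^\perp$ is a uniformly distributed isometry onto $(U^{\mathsf H}\mathcal K)^\perp$. Two rules therefore reproduce the interaction.

- If a query has a component in $\mathcal K^\perp$, generate the image of that component under $U^{\mathsf H}$ by projecting a fresh Gaussian vector $w_i$ onto $(U^{\mathsf H}\mathcal K)^\perp$ and rescaling.
- If $\mathbf d$, $\mathbf Ay$, or $\mathbf B\overline y$, where $y$ is the image of a query, has a component in $(U^{\mathsf H}\mathcal K)^\perp$, let $U$ map that component to a uniformly oriented vector of the same length in $\mathcal K^\perp$.

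In each pass, treat all queries before the answers. By induction, after $j$ passes $U^{\mathsf H}\mathcal K$ lies in the span of the words of length at most $j$ in $\mathbf A,\mathbf B$, applied to $\mathbf d$, $\operatorname{Re}w_i$, and $\operatorname{Im}w_i$. The transcript is a function of the inner products of these vectors and of independent randomness.

The $j$th blocks of all $\operatorname{Re}w_i$ and $\operatorname{Im}w_i$ consist of at most $8s$ vectors in $\mathbb R^M$. Choose a subspace of dimension $8s$ containing them, and let $t_j$ be the squared distance of $r_j$ from it. The $t_j$ are independent exponential variables of mean two, independent of the $w_i$ and of the projections of the $r_j$ onto these subspaces. The inner products depend on the remaining components of the $r_j$ only through sums $\sum_jt_jq(\mu_j)$ with $\deg q\le2k$.

*Step 4: conclusion.* Replace $t_j$ by $t_j+\kappa_j/(10N)$. By (9), the output is unchanged, while the true value moves by at least $\mathrm{const}\cdot\rho^{2k}/N$. The law of $(t_j)$ changes by at most $1/20$ in total variation.

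By Markov's inequality for $\|\mathbf d\|^2$, an algorithm of accuracy $\ell$ has error at most $10NMe^{-\ell}/b$ with probability at least $17/30$. Since $2\cdot17/30-1/20>1$, this error bound holds both before and after the shift for some outcome. Hence

$$\ell\le2k\,h(z)+O(\log(ks)).$$

Taking $s\le k\ell^2$ completes the proof. $\square$

The lower bound is unchanged if each pass may contain $e^{o(\ell)}$ vectors.

### 3.3 Small broadening

**Theorem 3.** *For $\omega\in(a,b)$, we have $\sigma/h(\omega+i\sigma)\to v_{\rm pass}(\omega)$ as $\sigma\to0$, locally uniformly in $\omega$.*

*Proof.* Write $p=re^{i(\pi/2-\phi)}$, $\nu_+=r_+e^{i(\vartheta_+-\pi)}$, and $\nu_-=r_-e^{i\vartheta_-}$. As $\sigma\to0$,

$$r_\pm\to\frac{\omega\mp a}{b\mp\omega},\qquad \frac{\vartheta_\pm}\sigma\to\frac{b-a}{(\omega\mp a)(b\mp\omega)}.$$

Let $\kappa(r)=(r+r^{-1})/2$. From $\tanh(-\log|c_i|)=2\operatorname{Re}(\nu_ip)/(1+|\nu_ip|^2)$ we obtain

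$$\tanh h=\max_{r>0,\ \vartheta_-<\phi<\vartheta_+}\min\Bigl\{\frac{\sin\phi}{\kappa(r)},\frac{\sin(\vartheta_+-\phi)}{\kappa(rr_+)},\frac{\sin(\phi-\vartheta_-)}{\kappa(rr_-)}\Bigr\}.$$

All angles are $O(\sigma)$. Replacing the sines by their arguments and eliminating $\phi$ gives

$$\frac1h\sim\min_r\max\Bigl\{\frac{\kappa(r)+\kappa(rr_+)}{\vartheta_+},\frac{\kappa(rr_-)+\kappa(rr_+)}{\vartheta_+-\vartheta_-}\Bigr\}.$$

Thus $\sigma/h\to\min_r\max\{V_1,V_2\}$, where

$$V_1=\frac{(\omega-a)r+(b-\omega)/r}2,\qquad V_2=\frac{\omega\bigl[(\omega^2-a^2)r+(b^2-\omega^2)/r\bigr]}{2(\omega^2+ab)}.$$

Both functions are convex in $r$, and

$$V_2-V_1=\frac{(\omega-a)(b-\omega)(b/r-ar)}{2(\omega^2+ab)}.$$

So the maximum is $V_2$ to the left of $r_*=\sqrt{b/a}$ and $V_1$ to its right. The minimizer of $V_1$ is at least $r_*$ exactly when $\omega\le2ab/(a+b)$. The minimizer of $V_2$ is at most $r_*$ exactly when $\omega\ge\sqrt{ab}$. Otherwise the minimum occurs at $r_*$. The three values are those in (3). $\square$

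## 4 The optimal number of products

In this section we scale so that $b=1$ and $\|d\|=1$. Fix $\beta>0$. The *weakly coupled problem* is the easier problem in which $A$ is real, diagonal, and given to the algorithm, and $\|B\|\le\beta$. All lower bounds below hold for this problem.

Let $\omega_1,\dots,\omega_N>0$ be distinct, and put

$$z_j=\omega_j+i\sigma,\qquad Z=\{\pm z_j,\pm\overline z_j\}_{j=1}^N,$$

$$\overline g=\frac1N\sum_jg(z_j),\qquad \Delta=\max_{z\in Z}\sum_{z'\in Z\setminus\{z\}}g(z,z'),$$

$$\Theta=\max\{2,N,\sigma,\sigma^{-1},\beta^{-1},(1-a)^{-1},\omega_1,\dots,\omega_N\}.$$

The letter $P$ stands for a power of $\Theta$ with an absolute exponent, which may change between occurrences. It does not depend on the parameters $\gamma$ and $n$ introduced below.

### 4.1 Rational functions

**Lemma 4.** *There is $\delta=1/P\le\min\{\sigma,1-a\}/2$ with the following property. Let $f$ be a vector valued rational function, bounded at infinity, whose poles are simple and lie in $Z$. Let $\psi_z$ be its residues and $F=\max_E\|f\|$. Then*

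$$\|f(\zeta)\|\le2F\ \text{ if }\operatorname{dist}(\zeta,E)\le\delta,\qquad \Bigl\|\sum_z\psi_z\Bigr\|\le Pe^{4N\overline g}F,\qquad \|\psi_z\|\le Pe^\Delta F.$$

*Proof.* The maximum principle gives the Bernstein–Walsh inequality

$$\|f(\zeta)\|\le F\exp\sum_{z\in Z}g(\zeta,z). \tag{10}$$

Define $w(\zeta)$ in the unit disc by $\zeta=\frac{1+a}2+\frac{1-a}4(w+w^{-1})$. By domain monotonicity,

$$g(\zeta,z)\le\log\Bigl|\frac{1-w(\zeta)\overline{w(z)}}{w(\zeta)-w(z)}\Bigr|.$$

For $z\in Z$ we have $1/P\le|w(z)|\le1-1/P$. Within distance $\delta$ of $[a,1]$ we have $(1-|w(\zeta)|)^2\le4\delta/(1-a)$. Hence $g(\zeta,z)\le P\sqrt\delta$ there for small $\delta$, and the same holds near $[-1,-a]$ by symmetry. A sufficiently small $\delta$ gives the first bound.

The third bound follows by letting $\zeta\to z$ in (10), because $1/|w'(z)|\le P$.

The sum in (10) is positive and harmonic for $|\zeta|>2\Theta$, and equals $4N\overline g\le P$ at infinity. By Harnack's inequality it is at most $4N\overline g+1$ on a circle of radius $P$. Integrating $f$ over this circle gives the second bound. $\square$

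### 4.2 A weakly coupled random Hamiltonian

Choose $J\le P$ equispaced points $\mu_1=a+\delta/8,\dots,\mu_J=1-\delta/8$ with spacing at most $\delta/4$. Let $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ contain each of them $n/J\ge6$ times. Set

$$B=\gamma\overline W,\qquad W=(X+X^{\mathsf T})/\sqrt{2n},$$

where $X$ has independent standard Gaussian entries in $\mathbb F$. We take $\gamma$ to be a negative power of $\Theta$ with a sufficiently large absolute exponent, so that the finitely many quantities $\gamma P$ below are small.

By standard Gaussian matrix bounds, $\|W\|$ has moments bounded independently of $n$, and $\|W\|\le5$ except with probability exponentially small in $n$. On this event the input satisfies (1) and $\|B\|\le\beta$. Write

$$H=H_0+\gamma\mathcal W,\qquad H_0=\operatorname{diag}(A,-A),\qquad \mathcal W=\begin{bmatrix}0&\overline W\\-W&0\end{bmatrix},\qquad R(z)=(H_0-z)^{-1}.$$

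The next lemma says that weak coupling already makes both components of $E$ visible in the upper half of a vector.

**Lemma 5.** *Let $\Psi\subset\mathbb C^{2n}$ be a fixed subspace of dimension $m\ge1$. With probability at least $1-P\gamma^{-6}m^2n^{-1/2}$, we have $\|W\|\le5$ and the following holds for all $\phi,\psi_z\in\Psi$. The vector*

$$y=\Bigl[\phi+\sum_{z\in Z}(H-z)^{-1}(H_0-z)\psi_z\Bigr]_+ \tag{11}$$

*satisfies*

$$\|\phi_+\|\le P\gamma^{-3}e^{4N\overline g}\|y\|,\qquad \|\psi_z\|\le P\gamma^{-3}e^\Delta\|y\|.$$

*Proof.* Let $f(\lambda)=\sum_z\psi_z/(\lambda-z)-[c;0]$, where $c$ is chosen so that $f_+(\mu_1)=0$. Put $F=\max_E\|f\|$. When $\|W\|\le5$, the Neumann series gives $y=\sum_{q\ge0}(-\gamma)^qy_q$. Here $y_0=[\phi+\sum_z\psi_z]_+$ and, for $q\ge1$,

$$y_q=\sum_z[(R(z)\mathcal W)^q\psi_z]_+=-\frac1{2\pi i}\oint[(R(\zeta)\mathcal W)^qf(\zeta)]_+\,d\zeta. \tag{12}$$

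The contour bounds the $\delta$-neighborhood of $E$. The constant $[c;0]$ contributes nothing, by the block structure for $q=1$ and by decay at infinity for $q\ge2$. Lemma 4 yields

$$\|y_q\|\le4(\|W\|/\delta)^qF. \tag{13}$$

In terms of divided differences,

$$\begin{aligned}(y_1)_i&=\sum_j\overline W_{ij}\,f_-(\alpha_i)_j,\\ (y_2)_i&=\sum_{j,l}\overline W_{ij}W_{jl}\,f_+[\alpha_i,-\alpha_j]_l,\\ (y_3)_i&=-\sum_{j,l,s}\overline W_{ij}W_{jl}\overline W_{ls}\,f_-[\alpha_i,-\alpha_j,\alpha_l]_s.\end{aligned}$$

Let $F_0=\|y_0\|$. Let $F_1,F_2,F_3$ be the maxima of $\|f_-(\mu)\|$, $\|f_+[\mu,-\mu']\|$, and $\|f_-[\mu,-\mu',\mu'']\|$ over grid points $\mu,\mu',\mu''$.

These numbers control $f$ at all points $\pm\mu_j$. For $f_+$, use $f_+(\mu_1)=0$. For $f_-(-\mu_j)$, use Newton's formula with nodes $\mu_1,\mu_J$. Since $\|f'\|\le2F/\delta$ on $E$, the choice of spacing gives

$$F\le P(F_1+F_2+F_3). \tag{14}$$

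Let $y^{(q)}$ be the series truncated at order $q$, and put $\|y^{(q)}\|_*=(\mathbb E\|y^{(q)}\|^2)^{1/2}$. The monomials in the $i$th coordinate correspond to walks starting at $i$. Consider a walk of length $q$ with distinct vertices. Any other walk from $i$ of length at most $q$ misses one of its edges, so the two monomials are orthogonal in $L^2$.

Each such monomial has mean square $n^{-q}$. For a fixed last vertex, there are at least $(n/2J)^q$ such walks with prescribed values of $\alpha$ at the other vertices. Bessel's inequality therefore gives

$$\|y^{(q)}\|_*\ge(2J)^{-q/2}\gamma^qF_q,\qquad 0\le q\le3.$$

With (13), this implies $F_q\le P\gamma^{-3}\|y^{(3)}\|_*+P\gamma F$. Using (14) and absorbing the last term, we obtain

$$\|y^{(3)}\|_*\ge\gamma^3(F_0+F)/P. \tag{15}$$

It remains to remove the expectation. The pairs $(y_0,f)$ form a vector space of dimension at most $(4N+1)m$, with norm $F_0+F$, and $y^{(3)}$ is linear in the pair. Choose an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one.

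By (12), the inner product of the images of two basis vectors has gradient in $W$ of Frobenius norm at most $P(1+\|W\|)^5$. The Gaussian Poincaré inequality bounds its variance by $P/n$. Therefore

$$\mathbb E\sup_{F_0+F\le1}\Bigl|\|y^{(3)}\|^2-\|y^{(3)}\|_*^2\Bigr|\le Pm^2n^{-1/2}.$$

By Markov's inequality, with the stated probability $\|W\|\le5$ and (15) holds for $\|y^{(3)}\|$, simultaneously for all pairs. On this event $\|y-y^{(3)}\|\le P\gamma^4F$, so $F_0+F\le P\gamma^{-3}\|y\|$. Lemma 4 and the inequality $\|\phi_+\|\le F_0+\|\sum_z\psi_z\|$ complete the proof. $\square$

### 4.3 A volume argument

The subspace $\mathcal P$ in the following theorem is needed only for Gaussian broadening.

**Theorem 6.** *Let $\mathcal P\subset\mathbb R^N$ be a subspace of dimension $r<N$. Suppose that an algorithm for the weakly coupled problem uses at most $k$ products. Suppose that, on every input, it returns with probability at least $2/3$ a vector within $e^{-\ell}$, in the maximum norm, of the set $(\epsilon_\sigma(\omega_j))_{j=1}^N+\mathcal P$. Then, for an absolute constant $c_*$,*

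$$\Bigl(1-\frac rN\Bigr)\ell\le2k\overline g+2\Delta+c_*\frac kN\log\Theta+c_*\log\bigl((k+1)\Theta\bigr). \tag{16}$$

*Proof.* Use the random input of Section 4.2 with any unit vector $d\in\mathbb F^n$. Take $n$ to be a multiple of $J$ comparable to a sufficiently large absolute power of $(k+1)\Theta$.

A product reveals $Wu$. We may assume that the algorithm makes exactly $k$ orthonormal queries $u_1,\dots,u_k$. Let $V_t$ be the complex span of the first $t$, and let the columns of $U_t\in\mathbb F^{n\times(n-t)}$ form an orthonormal basis of $V_t^\perp$.

The matrix $W$ is an isotropic Gaussian vector in the space of symmetric matrices. The first $t$ answers reveal exactly its component orthogonal to $\{Y:YV_t=0\}$. Thus, given the transcript and the algorithm's random bits, $U_t^{\mathsf T}WU_t$ has the law of a principal submatrix of $W$.

Let $\mathbf X$ have the $4N$ columns $x_+(z)$, $z\in Z$. Write $\operatorname{vol}Y=\det(Y^{\mathsf H}Y)^{1/2}$. Applying Gram–Schmidt to $[\mathbf X,u_1,\dots,u_k]$ in two different orders gives

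$$\operatorname{vol}(U_k^{\mathsf H}\mathbf X)=\operatorname{vol}\mathbf X\prod_{t=0}^{k-1}\operatorname{dist}(u_{t+1},V_t+\operatorname{range}\mathbf X). \tag{17}$$

*Step 1: the volume cannot decrease quickly.* Apply Lemma 5 with $\phi=0$ and each $\psi_z$ a multiple of $R(z)d_l$. Since $\|R(z)d_l\|\ge1/P$, every singular value of $\mathbf X$ is at least $\gamma^3e^{-\Delta}/P$.

Now fix $t$, and write $V=V_t$ and $U=U_t$. Construct $W'$ by keeping $U^{\mathsf T}WU$ and resampling the revealed component of $W$. Then $W'$ has the law of $W$ and is independent of the first $t$ answers. Define $H'$ and $\mathcal W'$ accordingly.

Since $U^{\mathsf T}(W'-W)U=0$, the matrix $W'-W$ maps $V^\perp$ into $\overline V$. Let $p_z$ be the orthogonal projection of $x(z)$ onto $V\times\overline V$. It follows that

$$(H'-z)x(z)=d_l+\gamma(\mathcal W'-\mathcal W)x(z)=\gamma\mathcal W'p_z+\phi_z,$$

where

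$$\phi_z\in\Phi:=\mathbb Cd_l+(V+\overline{WV})\times(\overline V+WV).$$

Rearranging gives

$$x(z)=p_z+(H'-z)^{-1}(H_0-z)\bigl(R(z)\phi_z-p_z\bigr).$$

The subspace

$$\Psi=\mathbb C[u_{t+1};0]+\Phi+\sum_zR(z)\Phi$$

has dimension $O(N(k+1))$. It is determined by the transcript and is therefore independent of $W'$. Every vector in $u_{t+1}+V+\operatorname{range}\mathbf X$ has the form (11) for $H'$ and this $\Psi$, with $\phi_+\in u_{t+1}+V$. Such a $\phi_+$ has norm at least one. By Lemma 5, the corresponding distance in (17) is at least $\gamma^3e^{-4N\overline g}/P$.

Our choice of $n$ makes all $k+1$ applications of the lemma valid with probability at least $9/10$. On this event the input is admissible and

$$\operatorname{vol}(U_k^{\mathsf H}\mathbf X)\ge\bigl(\gamma^3e^{-\Delta}/P\bigr)^{4N}\bigl(\gamma^3e^{-4N\overline g}/P\bigr)^k. \tag{18}$$

*Step 2: success forces small derivatives.* Choose an $r\times r$ minor of maximal modulus in a basis matrix of $\mathcal P$, and renumber so that it occupies the first $r$ rows. By Cramer's rule there are $|\kappa_{ji}|\le1$ with $q_j=\sum_{i\le r}\kappa_{ji}q_i$ for all $q\in\mathcal P$. A successful algorithm therefore estimates

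$$\Lambda_j=\epsilon_\sigma(\omega_j)-\sum_{i\le r}\kappa_{ji}\epsilon_\sigma(\omega_i),\qquad j>r,$$

to within $Ne^{-\ell}$.

Condition on the full transcript, and write $U=U_k$. The hidden matrix $U^{\mathsf T}WU$ has at most $2n^2$ independent real coordinates, each with density at most $\sqrt n$. As a function of one coordinate, $\Lambda_j$ is rational of degree at most $4nN$, while the estimate is constant.

By a change of variables, the set on which $\Lambda_j$ is within $Ne^{-\ell}$ of the estimate and $|\Lambda_j'|\ge s$ has length at most $8nN^2e^{-\ell}/s$. Take $s=160n^4N^3e^{-\ell}$ and use a union bound. Except on an event of probability $1/10$, success implies that all partial derivatives of all $\Lambda_j$ with respect to the hidden coordinates are at most $s$ in modulus.

Since $1/3+1/10+1/10<1$, there is an outcome for which both (18) and these derivative bounds hold. Fix it.

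*Step 3: small derivatives force a small volume.* Put

$$Y_j=[x_+(z_j),x_+(-z_j),x_+(\overline z_j),x_+(-\overline z_j)],\qquad T=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus\begin{bmatrix}0&-1\\-1&0\end{bmatrix},$$

and $\Xi_j=Y_jTY_j^{\mathsf T}$. From $\dot\chi(z)=-x(\overline z)^{\mathsf H}\dot\Omega\,x(z)$ and (4), we get

$$\dot\epsilon_\sigma(\omega_j)=\frac\gamma{2\pi}\operatorname{Im}\operatorname{tr}(\dot W\Xi_j).$$

The hidden directions are $\dot W=\overline UDU^{\mathsf H}$ with $D$ symmetric over $\mathbb F$. If $\mathbb F=\mathbb R$, then $\Xi_j$ is purely imaginary. So for either field, Step 2 gives

$$\Bigl\|U^{\mathsf H}\Bigl(\Xi_j-\sum_{i\le r}\kappa_{ji}\Xi_i\Bigr)\overline U\Bigr\|\le\varepsilon:=((k+1)\Theta)^{O(1)}e^{-\ell}.$$

Let $\tilde U$ be an orthonormal basis of the orthogonal complement of $V_k+\operatorname{range}[Y_1,\dots,Y_r]$. For $j>r$, let $R_j$ be the $4\times4$ triangular factor in a QR factorization of $\tilde U^{\mathsf H}Y_j$. Then $\|R_jTR_j^{\mathsf T}\|\le\varepsilon$, and hence $\operatorname{vol}(\tilde U^{\mathsf H}Y_j)=|\det R_j|\le\varepsilon^2$. The columns of $\mathbf X$ have norm at most $P$. Submultiplicativity of volumes gives

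$$\operatorname{vol}(U_k^{\mathsf H}\mathbf X)\le P^{4r}\varepsilon^{2(N-r)}.$$

Compare this with (18), take logarithms, and divide by $2N$ to obtain (16). $\square$

The loss caused by weak coupling is paid once per product, and it is then shared among $N$ frequencies. This is why it disappears on a window.

### 4.4 Optimality of the Lanczos algorithm

**Theorem 7.** *Fix $a$, $\beta$, and a compact interval $\mathcal I\subset(0,\infty)$ of positive length. The following statements hold for both the general and the weakly coupled problem. In each case the algorithm of Section 2.3 attains the stated cost.*

1. *For fixed Lorentzian broadening $\sigma>0$, as $\ell\to\infty$,*
$$\operatorname{Prod}(\ell)\sim\frac{\ell}{2\min_{\omega\in\mathcal I}g(\omega+i\sigma)}.$$
2. *Let $\mathcal I\subset(a,1)$ and $v_*=\max_{\mathcal I}v_{\rm prod}$. If $\sigma\to0$ and $\ell/\log(1/\sigma)\to\infty$, then for Lorentzian broadening*
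$$\operatorname{Prod}(\ell)\sim\frac{v_*\ell}{2\sigma}.$$
3. *Under the assumptions of part 2, if also $\sigma^2\ell\to0$, then for Gaussian broadening*
$$\operatorname{Prod}(\ell)\sim\frac{v_*\sqrt{2\ell}}{2\sigma}.$$

*Proof.* The upper bounds in parts 1 and 2 follow from (6).

*Lower bound in part 1.* Choose $N$ distinct frequencies at which $g(\omega+i\sigma)$ is within $1/N$ of its minimum. For large $N$ we have $\Theta=N$. Apply (16) with $r=0$, let $\ell\to\infty$, and then let $N\to\infty$.

*Lower bound in part 2.* Fix an interval $\mathcal I_0\subset\mathcal I$ of positive length. We show that

$$k\ge(1-o(1))\frac\ell{2\sigma}\min_{\mathcal I_0}v_{\rm prod}, \tag{19}$$

even if the spectrum on $\mathcal I_0$ is required only up to an additive real polynomial of degree $O(\ell)$. Shrinking $\mathcal I_0$ toward a maximizer then proves the claim.

Take $N$ equispaced frequencies in $\mathcal I_0$. For $z'\in Z$, let $g_0(\cdot,z')$ be the Green function of the upper half-plane if $\operatorname{Im}z'>0$, and zero otherwise. The difference $g(\cdot,z')-g_0(\cdot,z')$ is nonnegative and harmonic in the upper half-plane. It vanishes on $[a,1]$ and is uniformly bounded at $i$. By the Poisson representation it is $O(\sigma)$ on $\mathcal I_0+i\sigma$. Using the symmetries of $Z$, we conclude that

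$$\Delta\le O(N\sigma)+\sum_{j\ge1}\log\Bigl(1+\frac{4\sigma^2N^2}{j^2|\mathcal I_0|^2}\Bigr)=O(N\sigma).$$

We may assume $k\le\ell/\sigma$. Choose $N$ so that $N\sigma/\ell\to0$, slowly enough that $N/\ell\to\infty$ and $N\sigma/\log(\ell/\sigma)\to\infty$. Let $\mathcal P$ consist of the sampled polynomials. Then

$$r=o(N),\qquad \Delta=o(\ell),\qquad \frac{\log\Theta}N=o(\sigma),\qquad \log((k+1)\Theta)=o(\ell).$$

Thus (16) gives (19).

*Upper bound in part 3.* Put $T=\sqrt{2\ell}/\sigma$ and $s=\sigma^2T/v_*$, so that $s\to0$. On the part of the level curve $g(z)=s$ with $\operatorname{Re}z>0$, we have $\operatorname{Im}z=O(s)$. Where also $\operatorname{Re}z-\omega=O(s)$, we have $|\operatorname{Im}z|=(1+o(1))s\,v_{\rm prod}(\omega)$.

The modulus of $G_\sigma(\omega-z)$ is proportional to $\exp\{[(\operatorname{Im}z)^2-(\operatorname{Re}z-\omega)^2]/2\sigma^2\}$. Hence the entire function $F_\omega$ is at most $e^{(1+o(1))\ell}$ on the Bernstein ellipse of $[a^2,1]$ with parameter $e^{2s}$, uniformly for $\omega\in\mathcal I$. Bernstein's approximation theorem and (5) give the error bound $e^{(1+o(1))\ell-2ks}$. This is at most $e^{-\ell}$ for some $k=(1+o(1))v_*T/2$.

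*Lower bound in part 3.* We convert Gaussian data into Lorentzian data. Fix $\eta\in(0,1/4)$ and intervals $\mathcal I_0\subset\mathcal I_1\subset\mathcal I$, each in the interior of the next. Let $m$ be the signed measure with masses $\pm\tau_j^2$ at $\pm\lambda_j$. Its total variation is at most $2/a$. Define

$$K(\lambda)=\frac{\sin((1-\eta)T\lambda)}{\pi\lambda}\,e^{-\eta^2\lambda^2/2\sigma^2}.$$

Its Fourier transform $\hat K$ is the indicator of $[-(1-\eta)T,(1-\eta)T]$ convolved with a normal density of standard deviation $\eta/\sigma$. Thus $0\le\hat K\le1$, and $1-\hat K(t)\le2e^{-\ell}$ for $|t|\le(1-2\eta)T$.

Completing the square in the inverse transform of $\hat K(t)e^{\sigma^2t^2/2}$ shows that $K=\varphi*G_\sigma$, where

$$|\varphi(\lambda)|\le T\exp\bigl((1-\eta)\ell-\eta^2\lambda^2/2\sigma^2\bigr).$$

Convolve an estimate of $G_\sigma*m$ on $\mathcal I$, of accuracy $\ell$, with $\varphi$. This gives $K*m$ on $\mathcal I_1$ with error $e^{-\eta\ell+o(\ell)}$. The contribution from outside $\mathcal I$ is negligible because $\sigma^2\ell\to0$.

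Set $\sigma'=\eta\ell/T$, which tends to zero. Since $\hat L_{\sigma'}(t)=e^{-\sigma'|t|}$,

$$\|L_{\sigma'}*m-L_{\sigma'}*K*m\|_\infty\le e^{-(1-2\eta)\eta\ell+o(\ell)}.$$

Split $K*m$ into its parts inside and outside $\mathcal I_1$. The first part has been estimated. The convolution of the second with $L_{\sigma'}$ is analytic and $O(T)$ in a fixed complex neighborhood of $\mathcal I_0$. On $\mathcal I_0$ it is therefore within $e^{-\ell}$ of a real polynomial of degree $O(\ell)$.

We have obtained the Lorentzian spectrum of width $\sigma'$, up to such a polynomial, with accuracy $\ell'=(1-3\eta)\eta\ell$. Since $\ell'/\log(1/\sigma')\to\infty$, (19) applies and gives

$$k\ge(1-o(1))(1-3\eta)\frac T2\min_{\mathcal I_0}v_{\rm prod}.$$

Let $\eta\to0$ and move $\mathcal I_0$ toward a maximizer. $\square$

## 5 An example

For $B=0$, the argument leading to (6), applied to the Hermitian Lanczos algorithm for $A$, gives the constant $v_{\rm TDA}=\sqrt{(\omega-a)(b-\omega)}$. The table evaluates the three formulas for $a=1$ and $b=100$.

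| $\omega$ | $v_{\rm TDA}$ | $v_{\rm pass}$ | $v_{\rm prod}$ |
|---|---|---|---|
| 1.5 | 7.0 | 7.0 | 74.5 |
| 4 | 17.0 | 19.8 | 96.7 |
| 10 | 28.5 | 49.5 | 99.0 |
| 50 | 49.5 | 83.3 | 86.6 |

Near $\omega=1.5$, the full problem needs about ten times as many products as the TDA bound, but no more passes. In general $v_{\rm prod}/v_{\rm pass}\to\sqrt{2(1+b/a)}$ as $\omega\downarrow a$.

The example also shows that Theorem 7 needs a window of positive length. At the single frequency $\omega=1.5$, Algorithm 1 has product constant $4v_{\rm pass}\approx28.1$. Every window containing this frequency has constant at least $74.5$.

## 6 Concluding remarks

For Lorentzian broadening on a frequency window, the high-accuracy cost of the full BSE is described by two functions. The Green function $g$ determines the number of products, and the minimax function $h$ determines the number of passes. No change of quadrature rule, pairing of Lanczos vectors, or preconditioning by the TDA improves the worst-case leading constant of the structure preserving Lanczos algorithm in products. Leaving the Krylov space of $H$ does improve it in passes.

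These results are asymptotic and assume exact arithmetic. They do not exclude savings at moderate accuracy or for particular materials. We have not determined the number of passes for Gaussian broadening. At a single frequency, Theorems 1 and 2 determine the number of products only within a factor of four.

## References

[1] M. Shao, F. H. da Jornada, L. Lin, C. Yang, J. Deslippe, and S. G. Louie. A structure preserving Lanczos algorithm for computing the optical absorption spectrum. *SIAM J. Matrix Anal. Appl.*, 39, 2018.

[2] M. Grüning, A. Marini, and X. Gonze. Implementation and testing of Lanczos-based algorithms for random-phase approximation eigenproblems. *Comput. Mater. Sci.*, 50, 2011.

[3] R. Van Beeumen, D. B. Williams-Young, J. M. Kasper, C. Yang, E. G. Ng, and X. Li. A model order reduction algorithm for estimating the absorption spectrum. arXiv:1704.05923, 2017.

[4] I. Duchemin and X. Blase. Efficient analytic continuation approach to Bethe–Salpeter excitation spectra in selected energy windows. arXiv:2606.10849, 2026.

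[5] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 71, 2024.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[9] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

[10] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.

[11] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.*, 3, 1961.

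[12] D. J. Eyre and G. W. Milton. A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Appl. Phys.*, 6, 1999.
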